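# Nonlinearity Can Remove Ill-Posedness in Semiparametric Moment Restriction Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional moment restrictions with an unknown function of a continuous endogenous regressor are usually treated as ill-posed, and their difficulty is measured through the linearized operator. For uniformly bounded functions, this can be misleading. We show that such a model is well-posed in $L^2$, without smoothness restrictions, exactly when it has no nontrivial randomized solution. For bounded residuals a zero-one law follows: either every design is ill-posed or a topologically generic design is well-posed. Logit and probit models with a nonzero index of continuous exogenous covariates are well-posed under bounded completeness.

In quantile instrumental variable models, a single instrument function can certify the whole unknown function. Given such a certificate of bounded variation, and regularity conditions, the local minimax rate over a Hölder ball of order above the dimension is exactly $n^{-1/4}$ whenever the design density is at least as smooth. Certificates exist for an open and dense set of designs sharing any given infinitely over-identified linearization. With Gaussian errors, a linear first stage and a suitable Student instrument, the rate is at best logarithmic under homoskedasticity. With a continuous scale shifter it is $n^{-1/4}$ at every quantile except the median.

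*Key words:* Conditional moment restriction, ill-posed inverse problem, over-identification, quantile instrumental variables, Young measure

*JEL classification:* C12, C14, C26

## 1 Introduction and examples

This paper concerns moment restriction models in which a Euclidean parameter appears together with an unknown function of a continuous endogenous regressor. Let

$$
\mathbb E[\rho(V,\alpha^\intercal X,g(Z))\mid W]=0, \tag{1.1}
$$

where $\rho$ is a known scalar residual, $W$ is a vector of instruments, and $(\alpha,g)$ is unknown. Multiplying $\rho$ by a growing number of functions of $W$ gives a model of the kind studied by Dong, Gao and Linton [13].

Their Assumption 3.2 requires the moments to stay away from zero outside every $L^2$ neighbourhood of the truth. It places no smoothness restriction on the competing functions. In other words, it asks that the problem be well-posed.

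The literature on endogeneity starts from the opposite premise. The linearization of (1.1) is an integral equation of the first kind, so estimators are stabilized by compactness, truncation or penalties. See Newey and Powell [20], Ai and Chen [1], Hall and Horowitz [17] and Chen and Reiss [7]. For nonlinear residuals, see Chernozhukov et al. [11], Horowitz and Lee [18], Chen and Pouzo [6] and Gagliardini and Scaillet [16]. The available rates are governed by the linearized operator. They are logarithmic when that operator is severely smoothing and $g$ has finitely many derivatives.

We determine when (1.1) is well-posed over uniformly bounded functions, and we show that the linearized operator does not decide the matter. Three examples will be used.

**Example 1.1** (Partially linear model). Let $\rho=Y-\alpha^\intercal X-g(Z)$. A rapid mean-zero oscillation added to $g$ hardly moves the moments, and the model is ill-posed.

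**Example 1.2** (Binary or fractional response). Let $\rho=Y-F(\alpha^\intercal X+g(Z))$ for a distribution function $F$, and let $W$ contain $X$. An oscillation in $g$ now changes the shape of the average response to $\alpha^\intercal X$. It remains visible however rapid it is.

**Example 1.3** (Quantile instrumental variables). Let $\rho=1\{Y\le \alpha^\intercal X+g(Z)\}-\tau$ with $0<\tau<1$, as in Chernozhukov and Hansen [9]. For illustration, omit $X$ and let $Y=g(Z)+\varepsilon/W$, where $W\in\{1,2\}$ is independent of $(\varepsilon,Z)$ and $P(\varepsilon\le0)=\tau$. Suppose the distribution function $F(\cdot|z)$ of $\varepsilon$ given $Z=z$ has second derivative at least $c>0$ on the relevant range. At a candidate $g+h$, the two conditional moments satisfy

$$
m_2-2m_1=\mathbb E\big[F(2h(Z)|Z)-2F(h(Z)|Z)+F(0|Z)\big]\ge c\,\mathbb E h^2(Z). \tag{1.2}
$$

Thus two moments control an entire function, although their linearization has rank one.

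Our approach is to enlarge the parameter space by allowing $g(z)$ to be replaced by a lottery. The moments are linear in the lottery and the enlarged space is compact. Well-posedness then becomes uniqueness in the enlarged space, and inequalities such as (1.2) are characterized by duality. For the quantile model this leads to an exact local minimax rate of $n^{-1/4}$, in designs where the linearized theory gives arbitrarily slow polynomial or logarithmic rates.

Several ingredients have a history.

- The lotteries are Young measures (Valadier [25]). That extremality turns weak into strong convergence goes back to Olech [21] and Visintin [27], and Theorem 3.1 adapts this principle. Related convexifications of latent variable models appear in Beresteanu et al. [4] and Li [19].
- Engl et al. [15] observed that an abstract nonlinear equation can be well-posed despite an ill-posed linearization.
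- Andrews [2] and Chen et al. [5] established genericity of completeness. The latter paper obtains local identification by restricting the nonlinear remainder, whereas here that remainder supplies the information.
- The rate $n^{-1/4}$ is familiar from second-order identification of Euclidean parameters (Sargan [23], Dovonon and Renault [14]).
- Rigobon [22] and Torgovitsky [24] obtain identification from heteroskedasticity and from discrete instruments by imposing additional structure. Our estimator and confidence set use no restriction on the errors beyond (1.1).

To our knowledge, the zero-one law, the well-posedness of Example 1.2 and the rate results for Example 1.3 are new.

Two limits should be kept in mind. First, the uniform bound on the candidate functions is essential. Without it, tall narrow spikes make the quantile model ill-posed in $L^2$, in agreement with [16]. Second, our rates are local to a design and their constants depend on it. They do not conflict with worst-case lower bounds over classes of designs.

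Section 2 describes the setting and the estimator. Section 3 treats well-posedness and rates, and Section 4 treats inference. Section 5 shows when certificates exist, Section 6 works out a Gaussian design, and Section 7 concludes. Lemmas are in Appendix A and the main proofs are in Appendix B.

Below, $\|\cdot\|$ is the Euclidean or $L^2(P)$ norm and $\langle\cdot,\cdot\rangle$ is the $L^2(P)$ inner product. The Hölder norm $\|\cdot\|_{C^s}$ dominates the supremum norm. Positive constants $c,C$ do not depend on $n$ and may change between lines.

## 2 Estimation procedure

Fix $M>0$ and let $K=[-M,M]$. Let $\mathcal F$ be the set of all measurable functions of $Z\in\mathbb R^d$ with values in $K$. The parameter space is $\Theta=A\times\mathcal F$, where $A$ is a compact Euclidean set. Conditional expectations are computed from regular conditional distributions.

**Assumption 2.1.** *(a) The observations are i.i.d. with law $P$, and (1.1) holds at $(\alpha,g)\in\Theta$. (b) The law of $Z$ has no atoms, and the law of $(Z,W)$ has a density with respect to the product of its marginals. (c) The function*

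$$
\kappa(a,y,z,w)=\mathbb E[\rho(V,a^\intercal X,y)\mid Z=z,W=w]
$$

*is continuous in $(a,y)\in A\times K$, and $\mathbb E\sup_{a,y}\kappa^2(a,y,Z,W)<\infty$.*

Part (b) describes the usual setting of ill-posedness, since it makes conditioning on $W$ an integral operator. Part (c) allows discontinuous residuals.

Write $m(a,f)=\mathbb E[\rho(V,a^\intercal X,f(Z))\mid W]$. The model is **well-posed** if, for every sequence in $\Theta$,

$$
\|m(a_j,f_j)\|\to0\quad\Longrightarrow\quad \|a_j-\alpha\|+\|f_j-g\|\to0 .
$$

Otherwise it is **ill-posed**. Well-posedness includes global identification over all of $\Theta$.

A **randomized function** is a probability kernel $\mu(dy|z)$ on $K$. Let $\mathcal Y$ be the set of these kernels, and identify $f\in\mathcal F$ with the point mass at $f(z)$. Define

$$
\rho_{a,\mu}=\int\rho(V,a^\intercal X,y)\,\mu(dy|Z),\qquad m(a,\mu)=\mathbb E[\rho_{a,\mu}\mid W],
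$$

$$
D(a,\mu)=\|a-\alpha\|^2+\mathbb E\int(y-g(Z))^2\mu(dy|Z).
$$

The pair $(a,\mu)$ is a **randomized solution** if $m(a,\mu)=0$. It is **trivial** if $D(a,\mu)=0$.

Let $\mathcal G_n\subset\mathcal F$, and let $\mathcal B_n$ be a class of instrument functions bounded by one. The estimator $(\widehat\alpha,\widehat g)$ is any measurable point of $A\times\mathcal G_n$ that minimizes, to within $1/n$,

$$
Q_n(a,f)=\sup_{b\in\mathcal B_n}\Big|\frac1n\sum_{i=1}^n b(W_i)\rho(V_i,a^\intercal X_i,f(Z_i))\Big|. \tag{2.1}
$$

Let $S_n$ be the largest absolute difference between a sample mean in (2.1) and its expectation under $P$, over $A\times\mathcal G_n\times\mathcal B_n$. Outer expectations are used where needed.

## 3 Asymptotic theory

### 3.1 Well-posedness and consistency

**Theorem 3.1** (Characterization). *Let Assumption 2.1 hold, and let $b_1,b_2,\ldots$ have dense span in $L^2(W)$. The following are equivalent.*

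*(a) The model is well-posed.*

*(b) Every randomized solution is trivial.*

*(c) As $q\to\infty$, $\sup\{D(a,f):(a,f)\in\Theta,\ \langle b_j,m(a,f)\rangle=0\text{ for }j\le q\}\to0$.*

*Suppose these conditions hold, the classes $\mathcal B_n$ increase to a set with dense span, $\inf_{f\in\mathcal G_n}\|f-g\|\to0$ and $S_n\to_P0$. Then $\|\widehat\alpha-\alpha\|+\|\widehat g-g\|\to_P0$.*

The proof shows that (b) yields the separation condition of [13] on $\Theta$, with the number of moments allowed to depend on the radius of the neighbourhood. Consistency then needs no penalty. It also needs no order condition: the number of series terms may far exceed the number of moments.

We next ask how often (b) holds. Fix $\rho$ and $(\alpha,g)$, and write $\rho_0=\rho_{\alpha,g}$.

**Assumption 3.1.** *The residual $\rho$ is bounded. The vector $(V,X,Z)$ has a reference law $P_0$ under which $Z$ is atomless and $\int\rho_0\,dP_0=0$. For almost every $z$, the map $(a,y)\mapsto\rho(V,a^\intercal X,y)$ is continuous in $L^1(P_0(\cdot|z))$. The law of $W$ is fixed and has support $[0,1]^{d_w}$, with $d_w\ge1$.*

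Fix an integer $\ell\ge0$. A **design** is a map $w\mapsto p_w$ in $C^\ell([0,1]^{d_w};L^\infty(P_0))$ that is bounded away from zero and satisfies

$$
\int p_w\,dP_0=1,\qquad \int\rho_0\,p_w\,dP_0=0\qquad\text{for all }w.
$$

It specifies the conditional density of $(V,X,Z)$ given $W=w$. The designs form an open subset of a closed affine subspace of a Banach space, so Baire's theorem applies.

Call the residual **rigid** if the identity $\rho_{a,\mu}=\lambda\rho_0$, holding $P_0$-almost surely for a constant $\lambda$, forces $(a,\mu)$ to be trivial. This property does not involve the instruments.

**Theorem 3.2** (Zero-one law). *Let Assumption 3.1 hold. If the residual is not rigid, every design is ill-posed. If it is rigid, the well-posed designs form a dense countable intersection of open sets.*

*The residual in Example 1.3 is rigid if, under $P_0$, $Y$ has a positive conditional density on $\mathbb R$ given $(X,Z)$ and no nonzero linear combination of $X$ is a function of $Z$.*

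A residual that is affine in $g$ is not rigid unless $|g|=M$ almost surely. Linear and quantile models therefore lie on opposite sides of the dichotomy.

Genericity says nothing about a particular design. For Example 1.2, the completeness condition commonly used for identification is already enough.

**Theorem 3.3** (Index models). *In Example 1.2, let Assumption 2.1 hold and let $F$ be a real-analytic distribution function on $\mathbb R$ with finite variance. Suppose that $\alpha\ne0$ and that the support of $X$ given $Z=z$ has nonempty interior for almost every $z$. Suppose also that $\mathbb E[\psi(X,Z)|W]=0$ implies $\psi(X,Z)=0$ almost surely for bounded $\psi$. Then the model is well-posed.*

This covers the logit and probit links, however strongly the conditional expectation operator smooths.

### 3.2 Rate of convergence

From now on there is no separate parameter $\alpha$. A function $b\in L^2(W)$ is a **certificate** if, for almost every $z$ and all $y\in K$,

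$$
\mathbb E\big[b(W)\{\rho(V,y)-\rho(V,g(z))\}\mid Z=z\big]\ge (y-g(z))^2 . \tag{3.1}
$$

Setting $y=f(z)$ and integrating gives

$$
\|f-g\|^2\le\langle b,m(f)\rangle\qquad\text{for all }f\in\mathcal F. \tag{3.2}
$$

The next result shows that a square-root modulus of continuity can arise in no other way.

**Proposition 3.1.** *Under Assumption 2.1, the inequality $\|f-g\|^2\le C_0\|m(f)\|$ holds for all $f\in\mathcal F$ if and only if there is a certificate with $\|b\|\le C_0$.*

The remainder of the paper concerns the quantile model

$$
Y=g(Z)+U,\qquad P(U\le0\mid W)=\tau, \tag{3.3}
$$

observed in an i.i.d. sample. In (2.1) we use a fixed class $\mathcal G\subset\mathcal F$ containing $g$. The instrument class is $\mathcal B=\{1\{w\le t\}:t\in(-\infty,\infty]^{d_w}\}$, as in Domínguez and Lobato [12]. We say that $b$ has **bounded variation** if $b(w)=\int1\{w\le t\}\,\lambda(dt)$ for a finite signed measure $\lambda$.

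Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Let $\mathcal P_n$ contain every law $P'$ with $H(P,P')\le n^{-1/2}$ under which (3.3) has a unique solution $g_{P'}$ in $\mathcal G$. The local minimax risk is

$$
R_n(P)=\inf_{\widetilde g}\ \sup_{P'\in\mathcal P_n}\mathbb E_{P'}\|\widetilde g-g_{P'}\| .
$$

The laws in $\mathcal P_n$ need not have a certificate or share any other special feature of $P$.

**Assumption 3.2.** *(a) There is a certificate of bounded variation at $P$. (b) The conditional density of $U$ given $Z$ is bounded. (c) The bracketing numbers satisfy $\log N_{[\,]}(\epsilon,\mathcal G,L^1(P))\le C\epsilon^{-\gamma}$ for some $\gamma<1$.*

Part (c) holds for a Hölder ball of order $s>d$ on $[0,1]^d$. It serves only to control sampling error. The certificate need not be known.

**Assumption 3.3.** *(a) $\mathcal G=\{f:\|f\|_{C^s}\le M\}$ and $\|g\|_{C^s}<M$. (b) The law of $W$ has no atoms. (c) The pair $(U,Z)$ has a conditional density $p(u,z|w)$. On some cube where the density of $Z$ is bounded away from zero, $p$ is uniformly Lipschitz in $u$, and $p(0,\cdot|w)$ is bounded in $C^s$ uniformly in $w$.*

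Part (c) says that the linearized operator smooths by at least $s$ derivatives. It sets no upper limit on the smoothing.

**Theorem 3.4** (Exact rate). *(i) Under Assumption 3.2,*

$$
\sup_{P'\in\mathcal P_n}\mathbb E_{P'}\|\widehat g-g_{P'}\|\le Cn^{-1/4}.
$$

*(ii) Under Assumption 3.3, $R_n(P)\ge cn^{-1/4}$ for all large $n$.*

*Hence $R_n(P)\asymp n^{-1/4}$ when both assumptions hold.*

For comparison, an operator that smooths by $a$ derivatives gives the rate $n^{-s/(2s+2a+d)}$ in the linear theory [7]. For $a\ge s$ this is slower than $n^{-1/4}$, and its exponent tends to zero as $a$ grows. The exponent in Theorem 3.4 depends on none of $s$, $a$ and $d$.

## 4 Statistical inference

At a solution of (3.3), the indicators $1\{Y_i\le g(Z_i)\}$ are independent Bernoulli$(\tau)$ variables given the instruments. The conditional law of $Q_n(g)$ is therefore known, a fact exploited by Chernozhukov et al. [10]. For $0<\beta<1$, let $c_n$ be its $1-\beta$ quantile and put

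$$
\mathcal C_n=\{f\in\mathcal G:Q_n(f)\le c_n\}.
$$

Write $Th=\mathbb E[p_{U|Z,W}(0|Z,W)h(Z)\mid W]$ for the linearized operator.

**Theorem 4.1.** *(i) For every $n$ and every law, $\mathcal C_n$ contains any given solution in $\mathcal G$ with probability at least $1-\beta$.*

*(ii) Under Assumption 3.2, the expected $L^2$ diameter of $\mathcal C_n$ is $O(n^{-1/4})$.*

*(iii) Suppose in addition that $p_{U|Z,W}$ is uniformly Lipschitz in $u$. Let $L$ be a functional such that $L(f)-L(g)=\langle b_L,T(f-g)\rangle$ on $\mathcal G$, where $b_L$ has bounded variation. Then*

$$
\sup_{P'\in\mathcal P_n}\mathbb E_{P'}|L(\widehat g)-L(g_{P'})|=O(n^{-1/2}),
$$

*and the expected diameter of $L(\mathcal C_n)$ under $P$ is $O(n^{-1/2})$.*

The set is valid whether or not a certificate exists, and it shrinks at the faster rate when one does. Part (iii) needs no balance between the smoothness of $g$ and the smoothing of $T$, because the certificate controls the second-order remainder.

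Theorems 3.4(i) and 4.1 do not use Assumption 2.1(b). Exogenous covariates may therefore be included in $Z$, with partial linearity imposed through $\mathcal G$ and a linear coefficient taken as $L$.

## 5 Over-identification and the existence of certificates

A certificate cancels the first-order effect of every perturbation and retains a second-order effect. It is thus an over-identifying restriction in the local sense of Chen and Santos [8]. When there are infinitely many such restrictions, one of them is typically a certificate.

Let $Z\in[0,1]^d$, fix the law of $W$ on $[0,1]^{d_w}$, and fix a continuous positive function $k(z,w)$. Let $\mathcal D(k)$ contain the positive conditional densities $p(u,z|w)$ such that:

- (3.3) holds and $p(0,z|w)=k(z,w)$;
- $p$ and $\partial_up$ are bounded and continuous;
- the density of $Z$ is bounded.

Give $\mathcal D(k)$ the uniform distance on $(p,\partial_up)$. All its members have the same linearization, $Th(w)=\int k(z,w)h(z)\,dz$.

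**Theorem 5.1.** *Suppose that the space*

$$
\mathcal N=\{b\text{ of bounded variation}:\ \mathbb E[b(W)k(z,W)]=0\text{ for all }z\}
$$

*is infinite dimensional modulo null functions. Then every member of an open and dense subset of $\mathcal D(k)$ has a certificate of bounded variation.*

For example, $\mathcal N$ is infinite dimensional when $W$ has two independent continuous components and $k(z,w)=k_1(z,w_1)k_2(w_2)$. If also $k$ is smooth, $s>d$ and Assumption 3.3(a) holds, then $R_n(P)\asymp n^{-1/4}$ on this open and dense set.

The next result gives a concrete source of certificates. It allows a nonseparable first stage.

**Theorem 5.2.** *Let $W=(\xi,\sigma)$ and $U=\sigma\varepsilon$, where $\sigma$ is independent of $(\varepsilon,Z,\xi)$ and has infinite compact support in $(0,\infty)$. Let $Z\in[0,1]^d$ have a bounded density, and let $\xi$ have compact support $\mathcal X$. Suppose that $(\varepsilon,Z)$ has a density $p(u,z|x)$ given $\xi=x$, and that $u\mapsto p(u,\cdot|\cdot)$ is real analytic from $\mathbb R$ into $C([0,1]^d\times\mathcal X)$.*

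*Then a certificate of bounded variation exists unless some probability measure $\lambda$ on $[0,1]^d$ satisfies*

$$
\int\partial_up(0,z|\xi)\,\lambda(dz)=0\quad\text{almost surely}.
$$

The exception is ruled out, for instance, if $\partial_up(0,\cdot|x)$ has a strict sign at a single point $x\in\mathcal X$.

## 6 A Gaussian design

Consider the triangular system

$$
Y=g(Z)+\sigma\varepsilon,\qquad Z=\xi+r\varepsilon+v,\qquad W=(\xi,\sigma). \tag{6.1}
$$

The variables $\varepsilon,v,\xi,\sigma$ are independent. We take $v\sim N(0,1)$ and $\varepsilon\sim N(-\theta,1)$, where $\theta$ is the standard normal $\tau$-quantile. The instrument $\xi$ has a density, and $\sigma$ has compact support in $(0,\infty)$. The coefficient $r\in\mathbb R$ measures endogeneity. Let Assumption 3.3(a) hold on $\mathbb R$.

With $\phi$ the standard normal density,

$$
Th(W)=\sigma^{-1}\phi(\theta)\int\phi(z-\xi)h(z)\,dz .
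$$

This operator damps frequency $j$ by the factor $e^{-j^2/2}$. Apart from a multiplier bounded above and below, it is the same for every $\tau$ and every law of $\sigma$.

**Theorem 6.1.** *Consider the design (6.1).*

*(i) If $\sigma$ is constant or $\tau=1/2$, the model is ill-posed and $R_n(P)\ge c(\log n)^{-s/2}$ for all large $n$.*

*(ii) If $\sigma$ has infinite support and $\tau\ne1/2$, the model is well-posed.*

*(iii) If, in case (ii), $\xi$ has a Student distribution with $\nu$ degrees of freedom and $1/s+1/\nu<1$, then $R_n(P)\asymp n^{-1/4}$. The estimator (2.1) attains this rate.*

An arbitrarily small fixed amount of continuous heteroskedasticity therefore changes the local rate from at best logarithmic to polynomial. Part (ii) includes a Gaussian instrument. The proof of (iii) uses the tails of $\xi$, and we do not determine the rate when $\xi$ is Gaussian.

## 7 Conclusion

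Over uniformly bounded functions, well-posedness of (1.1) is equivalent to uniqueness among randomized functions. Linear residuals fail this test. Logit, probit and quantile residuals pass it under the conditions given above. In quantile models with a certificate, second-order terms yield the rate $n^{-1/4}$ however strongly the linearized operator smooths. The limit distribution of the estimator remains open, as do the rates for well-posed designs without a certificate.

## A Lemmas

Identify kernels that agree almost everywhere. Give $\mathcal Y$ the weakest topology that makes

$$
\mu\mapsto I_\psi(\mu)=\mathbb E\int \psi(y,Z)\,\mu(dy|Z)
$$

continuous for every $\psi\in L^1(P_Z;C(K))$. It is a standard fact that $\mathcal Y$ is convex, compact and metrizable [25].

**Lemma A.1.** *Let Assumption 2.1 hold.*

*(1) Given $\mu\in\mathcal Y$ and $\psi_1,\ldots,\psi_q\in L^1(P_Z;C(K))$, some $f\in\mathcal F$ satisfies $I_{\psi_j}(f)=I_{\psi_j}(\mu)$ for all $j\le q$. In particular, $\mathcal F$ is dense in $\mathcal Y$.*

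*(2) The maps $D$ and $m$ are continuous on $A\times\mathcal Y$, the latter in the norm of $L^2(W)$.*

*Proof.* (1) Let $\Gamma(z)=\{(\psi_j(y,z))_{j\le q}:y\in K\}$. This correspondence is measurable, compact valued and integrably bounded. The vector $(\int\psi_j(y,z)\mu(dy|z))_j$ lies in the convex hull of $\Gamma(z)$.

On an atomless probability space, such a correspondence and its convex hull have the same set of integrals of measurable selections (Aumann [3]). Hence some selection of $\Gamma$ has integral $(I_{\psi_j}(\mu))_j$. Let $f(z)$ be the smallest $y\in K$ that produces the selected vector. This function is measurable and has the required integrals.

(2) The function $D$ is continuous by definition of the topology. Let $\Lambda(z,w)$ be the density in Assumption 2.1(b). Then

$$
m(a,\mu)(w)=\iint\kappa(a,y,z,w)\Lambda(z,w)\,\mu(dy|z)\,P_Z(dz).
$$

For almost every $w$, the integrand belongs to $L^1(P_Z;C(K))$ and depends continuously on $a$ in that norm. So $m(a,\mu)(w)$ is continuous in $(a,\mu)$. It is dominated by $\mathbb E[\sup_{a,y}|\kappa|\mid W=w]$, which is square integrable. Dominated convergence gives continuity in $L^2(W)$. □

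**Lemma A.2.** *In model (3.3), let $W$ be atomless. If $f\in\mathcal G$ and $|m(f)|\le\tau(1-\tau)/(8\sqrt n)$ almost surely, then $R_n(P)\ge\|f-g\|/4$.*

*Proof.* Put $t(W)=\tau+m(f)(W)\in(0,1)$. Reweight $P$ by $\tau/t(W)$ on $\{Y\le f(Z)\}$ and by $(1-\tau)/(1-t(W))$ on the complement. The law of $W$ is unchanged, and $f$ solves (3.3) under the new law. The squared Hellinger distance from $P$ is at most

$$
\frac{\|m(f)\|^2}{\tau(1-\tau)}\le\frac1{256n}.
$$

To make $f$ the unique solution, choose disjoint sets $E_1,E_2$ of instrument values with small positive probabilities. On $E_i$, replace the conditional law by drawing $Z\sim P_Z$ and setting $Y=f(Z)+\varepsilon/i$. Here $\varepsilon$ is independent, with a distribution function satisfying $F(0)=\tau$ and $F''\ge c>0$ on $[-4M,4M]$. By (1.2), $f$ is now the only solution in $\mathcal F$.

Call this law $P_f$. If the two sets are small enough, $H(P,P_f)\le1/(4\sqrt n)$. Construct $P_g$ in the same way. Both laws belong to $\mathcal P_n$, and the total variation distance between their $n$-fold products is at most $\sqrt n\,H(P_f,P_g)\le1/2$. By the triangle inequality, the two risks of any estimator sum to at least $\|f-g\|/2$. □

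**Lemma A.3.** *Let $\sigma$ have infinite compact support in $(0,\infty)$, and let $\Psi$ be a real-analytic map from $\mathbb R$ into a Banach space $E$. For every $\epsilon>0$ there is a step function $b_2$ such that*

$$
\mathbb E[b_2(\sigma)/\sigma]=0,\qquad
\sup_{|y|\le2M}\big\|\mathbb E[b_2(\sigma)\sigma^{-2}\Psi(y/\sigma)]-\Psi(0)\big\|_E\le\epsilon .
$$

*Proof.* The map $\Gamma(t)=(t,\ y\mapsto t^2\Psi(ty))$ is real analytic from $\mathbb R$ into $\mathbb R\times C([-2M,2M];E)$. Let $\mathcal S$ be the closure of the vectors $\mathbb E[b_2(\sigma)\Gamma(1/\sigma)]$, as $b_2$ ranges over step functions.

Normalized indicators of shrinking intervals show that $\Gamma(t)\in\mathcal S$ whenever $1/t$ is in the support of $\sigma$. These values of $t$ have an accumulation point. By the identity theorem, a continuous linear functional that vanishes on $\mathcal S$ vanishes at every $\Gamma(t)$. It therefore vanishes at $\Gamma''(0)/2=(0,\Psi(0))$.

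By the Hahn–Banach theorem, $(0,\Psi(0))\in\mathcal S$. Approximate this vector, and then add a small constant to $b_2$ to make the first coordinate exactly zero. □

## B Proofs of the main results

**Proof of Theorem 3.1.** Assume (b) and fix $\epsilon>0$. The set $\mathcal K_\epsilon=\{D\ge\epsilon\}$ is compact in $A\times\mathcal Y$. By (b) and Lemma A.1(2), it is covered by the open sets $\{\langle b_j,m(a,\mu)\rangle\ne0\}$. Hence there are $q$ and $c>0$ such that

$$
\max_{j\le q}|\langle b_j,m(a,\mu)\rangle|\ge c\qquad\text{on }\mathcal K_\epsilon . \tag{B.1}
$$

This gives (a) and (c).

Conversely, let $(a,\mu)$ be a nontrivial randomized solution. By Lemma A.1, there are $f_j\to\mu$, for which $\|m(a,f_j)\|\to0$ and $D(a,f_j)\to D(a,\mu)>0$. So (a) fails. For each $q$, Lemma A.1(1) also gives an $f$ with the same first $q$ moments and the same value of $D$ as $\mu$. So (c) fails.

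For consistency, choose the $b_j$ from $\bigcup_n\mathcal B_n$, and choose $g_n\in\mathcal G_n$ with $\|g_n-g\|\to0$. The definition of the estimator gives

$$
\sup_{b\in\mathcal B_n}|\langle b,m(\widehat\alpha,\widehat g)\rangle|\le\|m(\alpha,g_n)\|+2S_n+1/n\to_P0 .
$$

For large $n$, the class $\mathcal B_n$ contains the instruments in (B.1). Thus $P(D(\widehat\alpha,\widehat g)\ge\epsilon)\to0$. □

**Proof of Theorem 3.2.** Every design satisfies Assumption 2.1. Its marginal density of $Z$ relative to $P_0$ is bounded above and below, so we may define $\mathcal Y$ and $D$ using $P_0$. By continuity in $w$, a pair $(a,\mu)$ is a randomized solution exactly when

$$
\int\rho_{a,\mu}\,p_w\,dP_0=0\qquad\text{for every }w. \tag{B.2}
$$

If rigidity fails, the offending pair solves (B.2) for every design. Theorem 3.1 then gives ill-posedness.

Assume rigidity. Let $\mathcal O_\epsilon$ be the set of designs with no randomized solution in $\mathcal K_\epsilon$. By Theorem 3.1, the well-posed designs are $\bigcap_j\mathcal O_{1/j}$. It suffices to prove that $\mathcal O_\epsilon$ is open and dense.

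For bounded $\psi$, the map $(a,\mu)\mapsto\int\psi\rho_{a,\mu}\,dP_0$ is continuous. Since $\rho$ is bounded, the left side of (B.2) is jointly continuous in $(p,a,\mu)$. Compactness of $\mathcal K_\epsilon$ shows that the complement of $\mathcal O_\epsilon$ is closed.

For density, approximate a design by its Bernstein polynomials in $w$. They converge in $C^\ell$, and they are designs because their values are convex combinations of the $p_w$. We may thus assume that $p_w$ is a polynomial, of degree at most $N$ in $w_1$.

Let $\mathcal K'$ be the compact set of pairs in $\mathcal K_\epsilon$ that satisfy (B.2) at $w=0$. For such a pair, $\rho_{a,\mu}$ is not of the form $\lambda\rho_0+c$. Indeed, the equation at $w=0$ would give $c=0$, contradicting rigidity.

The residual $\psi$ from projecting $\rho_{a,\mu}$ on $\{1,\rho_0\}$ in $L^2(P_0)$ is therefore bounded, orthogonal to $1$ and $\rho_0$, and satisfies $\int\psi\rho_{a,\mu}\,dP_0\ne0$. By compactness, there are finitely many such functions $\psi_1,\ldots,\psi_J$, at least one of which has this last property at each point of $\mathcal K'$. For small $t>0$,

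$$
\widetilde p_w=p_w+t\sum_{j=1}^Jw_1^{N+j}\psi_j
$$

is a design. Suppose a pair in $\mathcal K_\epsilon$ solves (B.2) for $\widetilde p$. Evaluation at $w=0$ puts it in $\mathcal K'$. Comparing coefficients of $w_1^{N+j}$ gives $\int\psi_j\rho_{a,\mu}\,dP_0=0$ for every $j$, a contradiction. So $\widetilde p\in\mathcal O_\epsilon$, which proves density.

Finally, consider the quantile residual and suppose $\rho_{a,\mu}=\lambda\rho_0$. For sufficiently large $Y$, both $\rho_{a,\mu}$ and $\rho_0$ equal $-\tau$. Hence $\lambda=1$, and

$$
\mu([Y-a^\intercal X,\infty)\mid Z)=1\{Y\le\alpha^\intercal X+g(Z)\}.
$$

Because $Y$ has a positive conditional density, $\mu(\cdot|Z)$ is the point mass at $g(Z)+(\alpha-a)^\intercal X$. Thus $(\alpha-a)^\intercal X$ is a function of $Z$. It follows that $a=\alpha$ and the pair is trivial. □

**Proof of Theorem 3.3.** Let $(a,\mu)$ be a randomized solution. Completeness gives, for almost every $z$,

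$$
F(\alpha^\intercal x+g(z))=\int F(a^\intercal x+y)\,\mu(dy|z)
$$

on the conditional support of $X$. Both sides are real analytic in $x$, so the identity holds for all $x$.

A real-analytic distribution function is strictly increasing. Moving $x$ orthogonally to $\alpha$ shows that $a=\lambda\alpha$, and moving it along $\alpha$ shows that $\lambda>0$. Let $\zeta\sim F$ and $G\sim\mu(\cdot|z)$ be independent. The identity says that

$$
\zeta-g(z)\overset d=(\zeta-G)/\lambda .
$$

Taking variances gives $(\lambda^2-1)\operatorname{Var}\zeta=\operatorname{Var}G$, so $\lambda\ge1$.

Suppose $\lambda>1$. Then $\zeta\overset d=\lambda^{-1}\zeta+B$, where $B=g(z)-G/\lambda$ is bounded and independent of $\zeta$. Iterating gives $\zeta\overset d=\sum_{j\ge0}\lambda^{-j}B_j$ for independent copies $B_j$. This sum is bounded, contradicting strict monotonicity of $F$.

Hence $\lambda=1$ and $G$ is constant. Taking means gives $G=g(z)$, and Theorem 3.1 applies. □

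**Proof of Proposition 3.1.** Sufficiency follows from (3.2) and the Cauchy–Schwarz inequality.

For necessity, Lemma A.1 extends the assumed inequality to $D(\mu)\le C_0\|m(\mu)\|$ on $\mathcal Y$. Equivalently,

$$
\min_{\mu\in\mathcal Y}\ \max_{\|b\|\le C_0}\ \{\langle b,m(\mu)\rangle-D(\mu)\}\ge0 .
$$

Give the ball its weak topology. Both sets are compact and convex, and the expression is affine and continuous in each argument. The minimax theorem gives a single $b$ in the ball with $\langle b,m(\mu)\rangle\ge D(\mu)$ for all $\mu$.

Apply this to the function equal to $y$ on a measurable set $E$ and to $g$ elsewhere, and subtract $\langle b,m(g)\rangle=0$. The result is (3.1) integrated over $E$. Since $E$ is arbitrary, (3.1) holds almost everywhere for each rational $y\in K$. Continuity extends it to all $y\in K$. □

**Proof of Theorem 3.4.** (i) Write $|m(f)|_{\mathcal B}=\sup_{b\in\mathcal B}|\langle b,m(f)\rangle|$, always computed under $P$. The certificate has bounded variation, so (3.2) gives

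$$
\|f-g\|^2\le C|m(f)|_{\mathcal B}\qquad\text{for }f\in\mathcal F. \tag{B.3}
$$

By Assumption 3.2(b), an $L^1$ bracket of size $\epsilon^2$ for $f$ gives an $L^2$ bracket of size $C\epsilon$ for $1\{Y\le f(Z)\}$. The class $\mathcal B$ has polynomial bracketing numbers. The functions averaged in (2.1) are therefore bounded by one and have $L^2$ bracketing entropy $O(\epsilon^{-2\gamma}+\log(1/\epsilon))$.

The square root of this entropy is integrable at zero. The bracketing maximal inequality bounds $\sqrt n\,\mathbb E_PS_n$ by a constant multiple of that integral (van der Vaart [26, Corollary 19.35]). Hence $\mathbb E_PS_n\le Cn^{-1/2}$.

If $P'\in\mathcal P_n$, its total variation distance from $P$ is at most $n^{-1/2}$. Couple the two samples so that each observation differs with at most this probability. Changing one observation changes $S_n$ by at most $2/n$. Thus $\mathbb E_{P'}S_n\le Cn^{-1/2}$ as well.

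Since $g\in\mathcal G$ and $m(g)=0$,

$$
|m(\widehat g)|_{\mathcal B}\le2S_n+1/n,\qquad |m(g_{P'})|_{\mathcal B}\le2n^{-1/2}. \tag{B.4}
$$

The second inequality holds because the moments of $g_{P'}$ vanish under $P'$. Apply (B.3) to both functions, and then use the triangle and Jensen inequalities.

(ii) Let $\chi$ be a nonzero smooth function supported inside the cube. Put

$$
h(z)=\eta\chi(z)\cos(jz_1),\qquad j=c_1\eta^{-1/s}.
$$

For a small fixed $c_1$ and all small $\eta$, we have $g+h\in\mathcal G$ and $\|h\|\ge c\eta$. Moreover,

$$
m(g+h)(w)=\int\!\!\int_0^{h(z)}p(u,z|w)\,du\,dz=\int p(0,z|w)h(z)\,dz+O(\eta^2).
$$

The Fourier transform of a compactly supported $C^s$ function is $O(j^{-s})$ at frequency $j$. The last integral is thus $O(\eta j^{-s})=O(\eta^2)$, uniformly in $w$. Take $\eta=c_2n^{-1/4}$ with $c_2$ small, and apply Lemma A.2. □

**Proof of Theorem 4.1.** Part (i) follows from the definition of $c_n$.

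Since $Q_n(g)\le S_n$, the conditional Markov inequality gives $\mathbb Ec_n\le\mathbb ES_n/\beta=O(n^{-1/2})$. Every $f\in\mathcal C_n$ satisfies $|m(f)|_{\mathcal B}\le c_n+S_n$. Part (ii) now follows from (B.3).

For (iii), the Lipschitz condition gives

$$
|m(f)-T(f-g)|\le C\,\mathbb E[(f-g)^2(Z)\mid W].
$$

The function $b_L$ is bounded and has bounded variation. Using (B.3),

$$
|L(f)-L(g)|\le|\langle b_L,m(f)\rangle|+C\|f-g\|^2\le C|m(f)|_{\mathcal B}.
$$

Apply this to $\widehat g$ and $g_{P'}$ using (B.4), and to each member of $\mathcal C_n$. □

The remaining proofs use one criterion. Let $p_Z$ be the density of $Z$, and define

$$
A_b(y,z)=p_Z(z)\,\mathbb E\big[b(W)(1\{U\le y\}-1\{U\le0\})\mid Z=z\big].
$$

We have $A_b(0,z)=0$. By Taylor's theorem, a positive multiple of $b$ is a certificate if

$$
\partial_yA_b(0,z)=0,\qquad \partial_y^2A_b(y,z)\ge c\,p_Z(z)\quad\text{for }|y|\le2M. \tag{B.5}
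$$

**Proof of Theorem 5.1.** For $b\in\mathcal N$, we have $\partial_yA_b(0,z)=0$ and $\partial_y^2A_b(y,z)=\mathbb E[b(W)\partial_up(y,z|W)]$. Let $\mathcal O$ be the set of densities for which some $b\in\mathcal N$ makes this last quantity strictly positive on $[-2M,2M]\times[0,1]^d$. This set is open, and its members satisfy (B.5).

To prove density, fix $p\in\mathcal D(k)$ and $\eta>0$. Partition the instrument cube into finitely many cells on which $\partial_up(u,z|\cdot)$ varies by at most $\eta$, uniformly over $|u|\le2M$ and $z$. As $\mathcal N$ is infinite dimensional, it contains a $b$ with $\mathbb E|b(W)|=1$ and zero integral over every cell. Hence

$$
|\mathbb E[b(W)\partial_up(u,z|W)]|\le\eta\qquad\text{for }|u|\le2M.
$$

Choose a continuous function $e(w)$ with $|e|\le1$ and $\mathbb E[b(W)e(W)]\ge3/4$. Fix a smooth compactly supported function $\chi$ with $\chi(u)=u^2$ on $[-2M,2M]$. Put

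$$
\widetilde p(u,z|w)=p(u,z|w)+\eta\,e(w)\chi'(u).
$$

The function $\chi'$ vanishes at zero and integrates to zero on each half-line. The perturbation therefore preserves $k$, the law of $(Z,W)$ and (3.3). It also preserves positivity when $\eta$ is small.

Finally, $\mathbb E[b(W)\partial_u\widetilde p(u,z|W)]\ge-\eta+3\eta/2>0$ for $|u|\le2M$. Thus $\widetilde p\in\mathcal O$, at distance $O(\eta)$ from $p$. □

**Proof of Theorem 5.2.** Consider the linear space of functions $z\mapsto\mathbb E[b_1(\xi)\partial_up(0,z|\xi)]$, where $b_1$ has bounded variation. Suppose it contains no strictly positive function. Separating it from the open cone of strictly positive functions gives a probability measure $\lambda$ that annihilates it. Letting $b_1$ range over orthant indicators shows that $\lambda$ has the excluded property.

We may therefore choose $b_1$ so that $\Psi(u)=\mathbb E[b_1(\xi)\partial_up(u,\cdot|\xi)]$ satisfies $\Psi(0)\ge2$ on $[0,1]^d$. Apply Lemma A.3 with $E=C([0,1]^d)$ and $\epsilon=1$, and put $b=b_1(\xi)b_2(\sigma)$. Independence gives

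$$
\partial_yA_b(0,z)=\mathbb E[b_2(\sigma)/\sigma]\ \mathbb E[b_1(\xi)p(0,z|\xi)]=0,
$$

$$
\partial_y^2A_b(y,z)=\mathbb E[b_2(\sigma)\sigma^{-2}\Psi(y/\sigma)(z)]\ge1 .
$$

Since $p_Z$ is bounded, (B.5) holds. □

**Proof of Theorem 6.1.** Write $p_\varepsilon(u)=\phi(u+\theta)$. Then $p_\varepsilon'(0)=-\theta\phi(\theta)$, which vanishes exactly when $\tau=1/2$.

(i) Let $\Omega$ be uniform on $[0,2\pi]$ and independent of everything else. For each $\eta>0$ there is a constant $t_\eta\in[-1,1]$ such that

$$
P\{\sigma\varepsilon\le\eta(\sin\Omega+t_\eta)\mid\sigma\}=\tau .
$$

If $\sigma$ is constant, this follows from the intermediate value theorem. If $\tau=1/2$, symmetry allows $t_\eta=0$.

Put $h(z)=\eta(\sin jz+t_\eta)$ with $j\ge1$. Given $(\varepsilon,W)$, the variable $Z$ is normal with variance one. The Fourier series of the wrapped normal density shows that $jZ$ modulo $2\pi$ is within $Ce^{-j^2/2}$ of uniform in total variation. Hence

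$$
|m(g+h)|\le Ce^{-j^2/2},\qquad \|h\|\ge\eta/2\quad\text{for large }j.
$$

Fixing a small $\eta$ and letting $j\to\infty$ proves ill-posedness. Taking $j=(2\log n)^{1/2}$ and $\eta=cj^{-s}$, with $c$ small, keeps $g+h$ in $\mathcal G$. Lemma A.2 then gives the lower bound.

(ii) Let $\mu$ be a randomized solution. For almost every $(x,t)$ under the law of $(\xi,1/\sigma)$,

$$
\iint\int_0^{t(y-g(z))}p_\varepsilon(u)\,\phi(z-x-ru)\,du\ \mu(dy|z)\,dz=0 .
$$

Since $|y-g(z)|\le2M$, the left side is entire in $(x,t)$. It vanishes on the product of the two supports, and each support has an accumulation point. It therefore vanishes identically.

Differentiate twice in $t$ at zero. With

$$
\omega(z)=\int(y-g(z))^2\mu(dy|z),\qquad G(x)=\int\phi(z-x)\omega(z)\,dz,
$$

we obtain $rG'(x)=\theta G(x)$ on $\mathbb R$. Because $\theta\ne0$, the only bounded solution is $G=0$. Hence $\omega=0$ almost everywhere, and Theorem 3.1 applies.

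(iii) Apply Lemma A.3 to $\Psi=p_\varepsilon'$ and rescale. This gives a step function $b_2$ such that

$$
\mathbb E[b_2(\sigma)/\sigma]=0,\qquad \mathbb E[b_2(\sigma)\sigma^{-2}p_\varepsilon'(y/\sigma)]\ge1\quad\text{for }|y|\le2M.
$$

Let $\psi$ be the Student density, which satisfies $|\psi'|\le C\psi$. For $N\ge1$, put

$$
\psi_N(x)=\psi(x/N),\qquad b_1=\psi_N/\psi,\qquad k_N=\psi_N*\phi .
$$

The function $b_1$ is monotone in $|x|$ and lies between $1$ and $N^{\nu+1}$. So $b=b_1(\xi)b_2(\sigma)$ has bounded variation, and

$$
A_b(y,z)=\mathbb E\Big[b_2(\sigma)\int_0^{y/\sigma}p_\varepsilon(u)\,k_N(z-ru)\,du\Big].
$$

Its first derivative vanishes at $y=0$. Its second derivative is

$$
\mathbb E\big[b_2(\sigma)\sigma^{-2}\{p_\varepsilon'(y/\sigma)k_N(z-ry/\sigma)-r\,p_\varepsilon(y/\sigma)k_N'(z-ry/\sigma)\}\big].
$$

We have $|k_N'|\le(C/N)k_N$. It follows that $k_N(z-x)=k_N(z)(1+O(1/N))$, uniformly in $z$ and in bounded $x$. The second derivative is therefore at least $k_N(z)(1-C/N)$ for $|y|\le2M$. Fix $N$ large enough that this exceeds $k_N(z)/2$.

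The inequalities $e^{-C|x|}\psi(z)\le\psi(z-x)\le e^{C|x|}\psi(z)$ give $p_Z\le C\psi$ and $k_N\ge\psi*\phi\ge c\psi$. Hence (B.5) holds, which verifies Assumption 3.2(a).

Given $(Z,W)$, the variable $U$ is normal with variance $\sigma^2/(1+r^2)$. This verifies Assumption 3.2(b).

For Assumption 3.2(c), note that $P(|Z|>R)\le CR^{-\nu}$, and take $R=\epsilon^{-1/\nu}$. Cover $\mathcal G$ uniformly to accuracy $\epsilon$ on each unit interval meeting $[-R,R]$, and use the bracket $[-M,M]$ elsewhere. This gives

$$
\log N_{[\,]}(C\epsilon,\mathcal G,L^1(P))\le C\epsilon^{-1/s-1/\nu}.
$$

Finally, $p(u,z|W)=\sigma^{-1}p_\varepsilon(u/\sigma)\phi(z-\xi-ru/\sigma)$ satisfies Assumption 3.3(c), and $W$ is atomless. Theorem 3.4 completes the proof. □
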